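# Treatment effect estimation in the box diagram with many back-door paths: lessons from the principal deconfounding function

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can an average treatment effect be estimated when the causes of treatment and the causes of the response are different variables that are correlated in pairs? We answer this question for $d$ independent binary or Gaussian pairs with known correlation $\rho$, allowing arbitrary bounded propensity and response functions. With $D=\max(1,d\rho^2)$ and a sample size $n$ at most polynomial in $d$, the minimax error has order

$$\min_{k,L\in\{0,1,2,\dots\}}\ \max\Big\{\rho^{k+L+1},\ \frac{D^{k/2}}{\sqrt n},\ \frac{D^{L/2}}{n}\Big\}.$$

We also find the minimax error when the causes of treatment are discarded. These variables are conditional instruments and do not affect the efficiency bound, yet discarding them can cost a power of $n$.

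## 1. Introduction

Hahn and Herren (2022) use a "box diagram" to show that the labels *instrument* and *prognostic variable* depend on what else has been controlled for. The diagram has two back-door paths. Each runs from the treatment through one of its causes, then through a cause of the response, to the response. No covariate acts directly on both treatment and response, but one variable from each path must still be controlled.

This paper asks what happens when there are $d$ such paths. With binary covariates, the back-door criterion calls for at least $2^d$ strata. If the two variables on each path are identical, we face the usual curse of dimensionality. If they are independent, no adjustment is needed. We determine the minimax rate throughout the range between these extremes.

The answer has three consequences. First, for any fixed correlation below one, uniformly consistent estimation is possible exactly when $d=n^{o(1)}$, even though the propensity and response functions cannot be learned once $2^d\gg n$. Second, for small correlations the necessary sample size is about the *cube* root of the number of coefficients needed to approximate the relevant propensity score. The theory of quadratic functionals would suggest a square root. Third, this last gain is available only to estimators that use the conditional instruments.

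Section 2 sets out the model. Section 3 constructs an estimator from an expansion of the principal deconfounding function and states the minimax rates. Section 4 works through consequences, and Section 5 relates them to earlier work. The two longer proofs are in the appendices.

## 2. Formal framework

### 2.1 The box diagram with $d$ paths

We observe $n$ independent copies of $(X,Z,Y)$, where $Z$ is a binary treatment, $Y\in[-1,1]$ is the response, and $X=(A,B)$. The data generating process satisfies

$$\mathbb P(Z=1\mid X)=\pi(A)\in[\eta,1-\eta],\qquad \mathbb E(Y\mid X,Z)=\mu(B)+\tau(B)Z, \tag{1}$$

for a fixed $\eta\in(0,1/4]$. The measurable functions $\pi,\mu,\tau$ are unknown and otherwise unrestricted.

The law of $X$ is known. The pairs $(A_i,B_i)$, $i=1,\dots,d$, are independent, with correlations $\rho_i\in[0,1]$. We consider two designs.

* In the *binary design*, $A_i$ and $B_i$ are each uniform on $\{-1,1\}$.
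* In the *Gaussian design*, $(A_i,B_i)$ is bivariate normal with standard marginals.

Write
$$\rho=\max_i\rho_i,\qquad D=\max\Big(1,\sum_i\rho_i^2\Big).$$
A design is *homogeneous* if every $\rho_i$ equals $\rho$. The box diagram is the case $d=2$. For jointly Gaussian covariates, independence of the pairs is no restriction: pass to canonical coordinates, padding the shorter block with independent noise.

### 2.2 Estimand and risk

The estimand is $\bar\tau=\mathbb E\,\tau(B)$, which is the average treatment effect under conditional unconfoundedness. Define

$$R=\inf_{\hat\tau}\ \sup\ \{\mathbb E(\hat\tau-\bar\tau)^2\}^{1/2},$$

with the supremum over all processes satisfying (1). Define $R_B$ in the same way for estimators that see only $(B,Z,Y)$. Since $B$ is a valid control set, comparing $R$ with $R_B$ measures the value of the conditional instruments $A$.

Below, $k$ and $L$ are nonnegative integers. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k,L,\eta$, and $\|\cdot\|_q$ is the $L^q$ norm under the covariate law.

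## 3. Optimal statistical control

### 3.1 Expanding the principal deconfounding function

The principal deconfounding function of Hahn and Herren is the conditional mean of $\pi$ given $(\mu,\tau)$. Since $\mu$ and $\tau$ are arbitrary functions of $B$, we use
$$\lambda(b)=\mathbb E\{\pi(A)\mid B=b\},$$
which agrees with theirs when $(\mu,\tau)$ is one-to-one.

Let $h_\nu(x)=\prod_i h_{\nu_i}(x_i)$ be the usual orthonormal polynomial basis. In the binary design, $\nu\in\{0,1\}^d$, $h_0=1$ and $h_1(x)=x$. In the Gaussian design, the $h_s$ are the normalized Hermite polynomials. Put $|\nu|=\sum_i\nu_i$ and $\rho_\nu=\prod_i\rho_i^{\nu_i}$. In both designs,
$$\mathbb E\{h_\nu(A)\mid B\}=\rho_\nu h_\nu(B).$$
We also use hypercontractivity: a polynomial $f$ of degree at most $j$ in independent fair signs, or in Gaussian variables, satisfies $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$. See O'Donnell (2014) for both facts.

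**Lemma 1.** *Let $K_j(a,b)=\sum_{|\nu|=j}\rho_\nu h_\nu(a)h_\nu(b)$ and $\lambda_j(b)=\mathbb E\{ZK_j(A,b)\}$. Then $\lambda=\sum_{j\ge0}\lambda_j$, with $\lambda_0=\mathbb EZ$, and for $q\ge 2$,*
$$\|\lambda_j\|_q\le(q-1)^{j/2}\rho^j,\qquad \Big\|\sum_{j>L}\lambda_j\Big\|_2\le\rho^{L+1}.$$

*Proof.* Write $\pi=\sum_\nu\pi_\nu h_\nu$, where $\sum_\nu\pi_\nu^2\le1$. Then $\lambda_j=\sum_{|\nu|=j}\rho_\nu\pi_\nu h_\nu$. Apply Parseval's identity and hypercontractivity. ∎

Thus $\lambda$ is regular however irregular $\pi$ may be. The next lemma shows that weighting the observations can rescale its components without estimating them.

**Lemma 2.** *Suppose $\rho\le1/2$. For every polynomial $p$ there is a known function $w[p]$ of $X$ such that*
$$\mathbb E\{w[p]\,\pi(A)\mid B\}=\sum_{j\ge0}p(j)\lambda_j(B),\qquad \big\|\mathbb E(w[p]^2\mid B)\big\|_2\le C_pD^{\deg p}.$$
*For $p=1$ we may take $w[p]=1$.*

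*Proof.* By linearity it suffices to treat $p(j)=\binom jm$. Let $\phi_t(a\mid b)$ be the conditional density of $A_i$ given $B_i=b$ when the correlation is $t$. Set
$$w_{i,l}=\frac{\rho_i^{\,l}}{l!}\,\frac{\partial_t^l\phi_t(A_i\mid B_i)}{\phi_t(A_i\mid B_i)}\bigg|_{t=\rho_i},\qquad w=\sum_{l_1+\dots+l_d=m}\ \prod_i w_{i,l_i}.$$
Differentiating $\int h_s(a)\phi_t(a\mid b)\,da=t^sh_s(b)$ gives
$$\mathbb E\{w_{i,l}h_s(A_i)\mid B_i\}=\tbinom sl\rho_i^sh_s(B_i).$$
By Vandermonde's identity, $\mathbb E\{wh_\nu(A)\mid B\}=\binom{|\nu|}m\rho_\nu h_\nu(B)$. Expanding $\pi$ in $L^2$ proves the first claim, since $w\in L^2$ as we now show.

In the binary design, $w_{i,1}=\rho_iA_iB_i/(1+\rho_iA_iB_i)$ and $w_{i,l}=0$ for $l\ge2$. In the Gaussian design, $\partial_t^l\phi_t/\phi_t$ is a polynomial of degree at most $2l$ in $(a,b)$, with coefficients bounded for $0\le t\le1/2$. In both designs $w_{i,0}=1$, while $\mathbb Ew_{i,l}=0$ and $\|w_{i,l}\|_2\le C_l\rho_i$ for $l\ge1$.

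Summands of $w$ with different supports $S=\{i:l_i>0\}$ are therefore orthogonal. Each support occurs at most $2^m$ times, so
$$\mathbb Ew^2\le C_m\sum_{|S|\le m}\prod_{i\in S}\rho_i^2\le C_m'D^m.$$
In the binary design, $w$ is a function of the products $A_iB_i$ and is independent of $B$. In the Gaussian design, $\|\mathbb E(w^2\mid B)\|_2\le\|w\|_4^2\le9^m\,\mathbb Ew^2$. The second claim follows in both cases. ∎

We will estimate the components of degree at most $L$ and use weights to cancel the next $k$. The following identity combines these operations. Put $N=k+L$ and, for $0\le s\le N$, define
$$p_s(j)=\prod_{l=L+1}^{N-s}\Big(1-\frac jl\Big),\qquad \Lambda_s=\sum_{j\ge0}p_s(j)\lambda_j.$$
Empty products equal one, so $p_s$ has degree $(k-s)_+$. Define recursively
$$H_0=\frac1{\lambda_0},\qquad H_t=-\frac1{\lambda_0}\sum_{j=1}^{\min(t,L)}p_{t-j}(j)\,\lambda_jH_{t-j}\quad(1\le t\le N). \tag{2}$$

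Let $\mathcal I$ be the set of sequences $\mathbf j=(j_1,\dots,j_\ell)$, including the empty sequence, with entries in $\{1,\dots,L\}$ and sum $|\mathbf j|\le N$. Unrolling (2) gives
$$H_s=\sum_{\mathbf j\in\mathcal I:\,|\mathbf j|=s}\frac{c_{\mathbf j}}{\lambda_0^{\ell+1}}\prod_{v=1}^{\ell}\lambda_{j_v},\qquad c_{\mathbf j}=(-1)^\ell\prod_{v=1}^\ell p_{j_1+\dots+j_{v-1}}(j_v). \tag{3}$$

**Lemma 3.** *If $\rho\le1/2$, then $\big\|\sum_{s=0}^NH_s\Lambda_s-1\big\|_1\le C\rho^{N+1}$.*

*Proof.* Group the terms $H_sp_s(j)\lambda_j$ by $t=s+j$. The group $t=0$ equals one. For $1\le t\le N$, the terms with $j>L$ vanish, because $L<j\le N-s$ makes $j$ a root of $p_s$. The other terms in that group cancel by (2). What remains is
$$\sum_{s=0}^NH_s\sum_{j>N-s}p_s(j)\lambda_j.$$
By (3), Hölder's inequality and Lemma 1, $\|H_s\|_2\le C\rho^s$. The inner sum has $L^2$ norm at most $\sum_{j>N-s}|p_s(j)|\rho^j\le C\rho^{N-s+1}$. Apply the Cauchy–Schwarz inequality. ∎

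### 3.2 The estimator

Split the sample into folds $0,1,\dots,N+1$, each of size $n'=\lfloor n/(N+2)\rfloor$.

1. Let $\hat\lambda_0$ be the treated fraction in fold $N+1$, clipped to $[\eta,1]$.
2. For $1\le v\le N$, let $\hat\lambda_j^{(v)}(b)$ be the average of $ZK_j(A,b)$ over fold $v$.
3. For $\mathbf j\in\mathcal I$, let $U_{\mathbf j}$ be the average over fold $0$ of
$$ZY\,w[p_{|\mathbf j|}]\prod_{v=1}^\ell\hat\lambda^{(v)}_{j_v}(B).$$
4. Put $\hat\psi_1=\sum_{\mathbf j\in\mathcal I}c_{\mathbf j}\hat\lambda_0^{-\ell-1}U_{\mathbf j}$. Define $\hat\psi_0$ by replacing $Z$ with $1-Z$ throughout, and return $\hat\psi_1-\hat\psi_0$.

The kernels and weights are built from low-order coefficients of products of $d$ univariate power series. For fixed $k$ and $L$, the computation therefore takes $O(n^2d)$ arithmetic operations.

To state the risk, let
$$\varepsilon(k,L)=\max\Big\{\rho^{k+L+1},\frac{D^{k/2}}{\sqrt n},\frac{D^{L/2}}n\Big\},\qquad \varepsilon_B(L)=\max\Big\{\rho^{L+1},\frac1{\sqrt n},\frac{d^{L/2}}n\Big\}.$$

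**Theorem 1.** *For every binary or Gaussian design and all $n,d,k,L$,*
$$R\le C\varepsilon(k,L),\qquad R_B\le C\varepsilon_B(L).$$

Appendix A contains the proof. The three terms of $\varepsilon(k,L)$ are the bias from Lemma 3, the cost of the weights, and the cost of estimating $\lambda_L$ inside an average. It matters that the degree of $p_s$ falls as $s$ grows. The noisiest weights then never multiply the noisiest estimates, so the two costs add.

### 3.3 The minimax rates

**Theorem 2.** *Fix an integer $M\ge1$. For every homogeneous binary or Gaussian design with $d\ge2$, $\rho\in[0,1]$ and $n\le d^M$,*
$$R\asymp\min_{k,L\ge0}\varepsilon(k,L),\qquad R_B\asymp\min_{L\ge0}\varepsilon_B(L).$$
*The implied constants depend only on $M$ and $\eta$.*

The proof is in Appendix B. For the first lower bound, we plant correlated random components of degrees $L+1,\dots,L+k+1$ in $\pi$ and $\tau$. These degrees are too high to be detected by comparing different units. The components still leave a trace within each unit, because the prior mean of $ZY$ depends on how closely $A$ agrees with $B$. We have $k+1$ amplitudes to choose, which is enough to erase this trace through order $k$ while keeping $\bar\tau$ away from zero.

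## 4. Vignettes

All designs in this section are homogeneous.

### 4.1 How many back-door paths can be afforded?

**Corollary 1.** *Fix $\rho\in(0,1)$ and let $d=d_n$. Then $R\to0$ if and only if $\log d/\log n\to0$.*

*Proof.* If the condition fails, then $n\le d^M$ along a subsequence, for some $M$. For large $d$, the inequality $\varepsilon(k,L)\le1$ forces $k\le M$ and $L\le2M$. Theorem 2 gives $R\ge c_M\rho^{3M+1}$.

Conversely, fix $L$. On half the sample, estimate $\lambda(b)$ by the average of $Z\sum_{j\le L}K_j(A,b)$, clipped to $[\eta,1-\eta]$. By Lemma 1,
$$\mathbb E\|\hat\lambda-\lambda\|_2^2\le\rho^{2L+2}+O(d^L/n).$$
On the other half, inverse weighting by $\hat\lambda$ and $1-\hat\lambda$ has conditional bias at most $2\|\hat\lambda-\lambda\|_2/\eta$ and conditional variance $O(1/n)$. Hence $\limsup R\le2\rho^{L+1}/\eta$ for every $L$. ∎

### 4.2 A cube-root law

**Corollary 2.** *Let $n=\lfloor d^\kappa\rfloor$, where $\kappa>0$ and $2\kappa$ is not an integer, and let $\rho=d^{-o(1)}$. As $d\to\infty$,*
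$$R\asymp\rho^{\lfloor\kappa\rfloor+\lfloor2\kappa\rfloor+1},\qquad R_B\asymp\rho^{\lfloor2\kappa\rfloor+1}.$$

*Proof.* Here $D=d^{1-o(1)}$. The sampling terms in Theorem 2 are polynomially small if $k<\kappa$ and $L<2\kappa$. Otherwise at least one of them diverges. ∎

Suppose $\rho\to0$ slowly and the desired error is $\rho^{m+1}$, with $m$ a positive multiple of three. The series for $\lambda$ needs order $d^m$ coefficients to reach this accuracy. Without $A$, the sample size threshold is $d^{m/2+o(1)}$. With $A$, it is $d^{m/3+o(1)}$.

### 4.3 The cost of discarding instruments

**Corollary 3.** *Let $\rho=d^{-\alpha}$ and $n=d^\kappa$, with $\alpha,\kappa>0$ fixed. Then $R\asymp n^{-\zeta}$ and $R_B\asymp n^{-\zeta_B}$, where for $\alpha<1/2$,*
$$\Big|\zeta-\min\Big\{\frac12,\frac{3\alpha}{1+2\alpha}\Big\}\Big|\le\frac\alpha\kappa,\qquad\Big|\zeta_B-\frac{2\alpha}{1+2\alpha}\Big|\le\frac\alpha\kappa.$$
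*The rate $n^{-1/2}$ is attainable for every $\kappa$ if and only if $\alpha\ge1/4$. Without $A$, the condition is $\alpha\ge1/2$.*

*Proof.* Let $\alpha<1/2$ and $0\le z\le1/2$. In Theorem 2, take $k$ and $L$ as large as the sampling terms allow. This shows that $\zeta\ge z$ exactly when
$$\Big\lfloor\frac{\kappa(1-2z)}{1-2\alpha}\Big\rfloor+\Big\lfloor\frac{\kappa(2-2z)}{1-2\alpha}\Big\rfloor+1\ge\frac{\kappa z}\alpha.$$
The left side is within one of $\kappa(3-4z)/(1-2\alpha)$, which gives the first estimate. For any $\alpha$, we likewise have $\zeta_B\ge z$ exactly when $\lfloor2\kappa(1-z)\rfloor+1\ge\kappa z/\alpha$, which gives the second. Setting $z=1/2$ gives the thresholds. For $\alpha\ge1/2$, use also $R\le R_B$. ∎

The variables $A$ help in two ways. They reduce the integrated variance bound for $\hat\lambda_j$ from $d^j/n$ to $D^j/n$, and they supply the weights of Lemma 2. The first use alone ($k=0$) gives the limiting exponent $\min(1/2,2\alpha)$, which is short of the optimum whenever $\alpha<1/4$.

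### 4.4 Fixed strata

Hahn and Herren show that a composite feature can deconfound with fewer strata than any subset of the variables. In the present model, no fixed feature of manageable size does so uniformly.

**Proposition 1.** *In the binary design, let $S=s(A,B)$ take at most $J$ values. There is a process (1) with $\tau=0$ whose unadjusted contrast equals $\rho$ and for which*
$$\mathbb E\{\mathbb E(Y\mid S,Z=1)-\mathbb E(Y\mid S,Z=0)\}\ge\rho-\frac{3\log J}d.$$

*Proof.* For a given $i$, take $\pi=1/2+A_i/4$ and $Y=B_i$. Write $\bar a_i=\mathbb E(A_i\mid S)$, $\bar b_i=\mathbb E(B_i\mid S)$ and $\Gamma_i=\operatorname{Cov}(A_i,B_i\mid S)$. The contrast within a stratum is
$$\frac{\operatorname{Cov}(Z,Y\mid S)}{\mathbb V(Z\mid S)}=\frac{4\Gamma_i}{4-\bar a_i^2}\ge\Gamma_i-\frac{\bar a_i^2}3.$$
For constant $S$ this equals $\rho$. In general, $\mathbb E\Gamma_i=\rho-\mathbb E\bar a_i\bar b_i$. With $I$ denoting mutual information, Pinsker's inequality and independence of the $A_i$ give
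$$\sum_i\mathbb E\bar a_i^2\le2\sum_iI(A_i;S)\le2I(A;S)\le2\log J.$$
The same bound holds for the $\bar b_i$. Averaged over $i$, the stratified contrast is thus at least $\rho-(8/3)(\log J)/d$, so some $i$ has the stated property. ∎

At $\rho=d^{-1/4}$, for example, every fixed stratification with polynomially many strata has worst-case population bias of order at least $d^{-1/4}$. The estimator of Section 3.2 has error of order $n^{-1/2}$ at every polynomial sample size.

## 5. Discussion

### 5.1 Earlier results reconsidered

**The curse of dimensionality.** Robins and Ritov (1997) show that unrestricted propensity and response functions of a shared continuous covariate rule out uniformly consistent estimation. Zeng et al. (2024) give quantitative bounds for discrete covariates, including a known uniform covariate law. These settings correspond to $\rho=1$. Corollary 1 shows how different every $\rho<1$ is. Its sufficiency half is the low-degree method of Linial, Mansour and Nisan (1993), applied to $\lambda$.

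**Higher-order estimation.** The closest methodological work is that of Robins et al. (2008, 2009); see Bonvini et al. (2024) for later developments. Averaging products of independently estimated series, as our estimator does, belongs to that tradition. The exponent $2\alpha/(1+2\alpha)$ is formally their exponent when one nuisance function has smoothness $\alpha$ per dimension and the other has none. Here that exponent is optimal only after $A$ has been discarded. The identity in Lemma 3, the resulting three-term rate and the matching lower bounds are, to our knowledge, new.

**Instruments.** Efficiency theory recommends omitting variables that predict only treatment (Hahn, 2004; Rotnitzky and Smucler, 2020; Christgau and Hansen, 2024). Guo, Perković and Rotnitzky (2023) go further: variables that affect the response only through treatment can be left unmeasured without changing the efficiency bound. Our lower bounds use binary responses, so they apply to such a graph, with arrows $B_i\to A_i\to Z$, $B_i\to Y$ and $Z\to Y$. There is no contradiction, because an efficiency bound is local to a fixed distribution. Theorem 2 shows that a variable can be irrelevant to that bound and still change the minimax rate.

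**Scores and extrapolation.** D'Amour and Franks (2021) and Clivio et al. (2026) study Gaussian models with distinct treatment and response indices, with the aim of improving overlap. The weights in Lemma 2 are the normalized density derivatives of Bhattacharyya (1946). Using them to extrapolate a correlation to zero is similar in spirit to the simulation–extrapolation method of Cook and Stefanski (1994).

### 5.2 On known covariate distributions

A known law for $X$ is an idealization of having abundant unlabeled covariate records. We have not determined how many such records suffice. Theorem 1 covers unequal correlations, but the matching lower bounds are proved only for equal ones. Finally, our constants grow with $k$ and $L$, so Theorem 2 does not give sharp rates when $n$ is superpolynomial in $d$.

## References

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

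Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Christgau, A. M. and Hansen, N. R. (2024). Efficient adjustment for complex covariates: gaining efficiency with DOPE. arXiv:2402.12980.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89.

D'Amour, A. and Franks, A. (2021). Deconfounding scores: feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

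Guo, F. R., Perković, E. and Rotnitzky, A. (2023). Variable elimination, graph reduction and the efficient g-formula. *Biometrika* 110.

Hahn, J. (2004). Functional restriction and efficiency in causal inference. *Rev. Econ. Stat.* 86.

Hahn, P. R. and Herren, A. (2022). Feature selection in stratification estimators of causal effects: lessons from potential outcomes, causal diagrams, and structural equations. arXiv:2209.11400.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.

Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

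Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *J. Mach. Learn. Res.* 21.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A. Proof of Theorem 1

Write $\varepsilon=\varepsilon(k,L)$. If $\rho>1/2$, $n<N+2$ or $\varepsilon>1$, then $\varepsilon\ge c$ and the estimator $0$ suffices. Assume none of these holds. By symmetry, it is enough to bound the error of $\hat\psi_1$ as an estimator of $\psi_1=\mathbb E\mu_1(B)$, where $\mu_1=\mu+\tau$ and $|\mu_1|\le1$.

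### A.1 Bias

Fix $\mathbf j\in\mathcal I$ and put $s=|\mathbf j|$. Since $\mathbb E(ZY\mid X)=\pi(A)\mu_1(B)$, Lemma 2 and independence of the folds give
$$\mathbb EU_{\mathbf j}=\mathbb E\Big\{\mu_1\Lambda_s\prod_v\lambda_{j_v}\Big\}.$$
By Lemma 1, $|\mathbb EU_{\mathbf j}|\le C$. By (3) and Lemma 3,
$$\Big|\sum_{\mathbf j}c_{\mathbf j}\lambda_0^{-\ell-1}\mathbb EU_{\mathbf j}-\psi_1\Big|\le C\rho^{N+1}.$$
Next, write
$$\hat\lambda_0^{-\ell-1}U_{\mathbf j}-\lambda_0^{-\ell-1}\mathbb EU_{\mathbf j}=\hat\lambda_0^{-\ell-1}(U_{\mathbf j}-\mathbb EU_{\mathbf j})+(\hat\lambda_0^{-\ell-1}-\lambda_0^{-\ell-1})\,\mathbb EU_{\mathbf j}.$$
Because $\hat\lambda_0,\lambda_0\ge\eta$, the last term has root mean square at most $C/\sqrt n$. It remains to prove $\mathbb V(U_{\mathbf j})\le C\varepsilon^2$.

### A.2 Variance

Let $\omega=\mathbb E(w[p_s]^2\mid B)$. Lemma 2 gives $\Lambda_s^2\le\omega$ and $\|\omega\|_2\le CD^{(k-s)_+}$. Also let
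$$V_j(b)=\mathbb E\{\hat\lambda^{(v)}_j(b)^2\}\le\lambda_j(b)^2+\frac1{n'}\sum_{|\nu|=j}\rho_\nu^2h_\nu(b)^2.$$
Since $\sum_{|\nu|=j}\rho_\nu^2\le D^j$, hypercontractivity gives $\|V_j\|_q\le C_q(1+D^j/n)$ for every finite $q\ge1$ and $j\le L$.

Condition on folds $1,\dots,\ell$. The expected conditional variance of $U_{\mathbf j}$ is at most $\mathbb E(\omega\prod_vV_{j_v})/n'$. Its conditional mean is
$$W=\int\mu_1\Lambda_s\prod_v\hat\lambda_{j_v}^{(v)}\,dP_B.$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds $\mathbb V(W)$ by the sum over $v$ of its expected conditional variance given all folds except $v$.

Given those folds, $W$ is an average of $n'$ independent copies of
$$Z\int K_{j_v}(A,b)g(b)\,dP_B(b),\qquad g=\mu_1\Lambda_s\prod_{v'\ne v}\hat\lambda^{(v')}_{j_{v'}}.$$
By Bessel's inequality, each copy has second moment at most $\|g\|_2^2$. So fold $v$ contributes at most $\mathbb E(\omega\prod_{v'\ne v}V_{j_{v'}})/n'$. Hölder's inequality now yields
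$$\mathbb V(U_{\mathbf j})\le\frac{CD^{(k-s)_+}}n\prod_{v=1}^\ell\Big(1+\frac{D^{j_v}}n\Big). \tag{4}$$

Expand the product in (4), omitting the constant.

* The term with no factor $D^{j_v}/n$ is at most $D^k/n\le\varepsilon^2$.
* A term with one such factor is at most $D^{\max(k,L)}/n^2\le\varepsilon^2$, because $j_v\le\min(s,L)$.
* A term with two or more is at most $D^{k+L}/n^3\le\varepsilon^4\le\varepsilon^2$, because $(k-s)_++s\le k+L$.

This proves the bound on $R$.

### A.3 Estimation without $A$

Take $k=0$, so that all weights equal one. Replace $K_j(A,b)$ by $\sum_{|\nu|=j}h_\nu(B)h_\nu(b)$. The resulting $\hat\lambda_j^{(v)}$ remains unbiased, since $\mathbb E\{Zh_\nu(B)\}=\rho_\nu\pi_\nu$. There are at most $d^j$ indices with $|\nu|=j$, so the argument above holds with $d$ in place of $D$. This gives $R_B\le C\varepsilon_B(L)$. ∎

## Appendix B. Proof of Theorem 2

We first prove that, for all homogeneous designs and all $n,k,L$,
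$$R\ge c\max\Big[\frac1{\sqrt n},\ \min\Big\{\rho^{k+L+1},\frac{D^{(k+1)/2}}{\sqrt n},\frac{D^{(L+1)/2}}n\Big\}\Big], \tag{5}$$
$$R_B\ge c\max\Big[\frac1{\sqrt n},\ \min\Big\{\rho^{L+1},\frac{d^{(L+1)/2}}n\Big\}\Big]. \tag{6}$$

### B.1 Preliminaries

We use two facts about a standard Gaussian vector $\xi$.

* If $F$ is $K$-Lipschitz, then $\mathbb V(F(\xi))\le K^2$ and $\mathbb E\exp\{F(\xi)-\mathbb EF(\xi)\}\le\exp(K^2/2)$ (Boucheron et al., 2013, Theorems 3.20 and 5.5).
* Any law $P'$ on the same space can be coupled with that of $\xi$ so that $\xi'\sim P'$ and $\mathbb E|\xi-\xi'|^2\le2\,\mathrm{KL}(P'\,\|\,\mathcal N(0,I))$ (Talagrand, 1996).

We also use the usual reduction to testing. Suppose two priors give sample laws within total variation distance $1/4$. Suppose that $\bar\tau\le t$ with probability at least $7/8$ under one, and $\bar\tau\ge t+\Delta$ with probability at least $7/8$ under the other. For any estimator, the two probabilities of erring by at least $\Delta/2$ then sum to at least $1/2$. The minimax error is therefore at least $\Delta/4$.

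Take $Y\in\{-1,1\}$ and $\mu=0$. Call a pair $\theta=(u,\gamma)$ of functions of the covariates *admissible* if $|u|,|\gamma|\le1/8$. Let $Q(\theta)$ be the law of one observation with
$$\mathbb P(Z=0,Y=y\mid X)=\tfrac14-\tfrac12u,\qquad\mathbb P(Z=1,Y=y\mid X)=\tfrac14+\tfrac12(u+y\gamma).$$
Model (1) corresponds to $\theta=(\pi-1/2,\ \pi\tau)$. The map $Q$ is affine, and all four probabilities are at least $1/8$. With $\|\theta\|^2=\mathbb E(u^2+\gamma^2)$, it follows that
$$\mathrm{KL}(Q(\theta)\,\|\,Q(\theta'))\le\chi^2(Q(\theta)\,\|\,Q(\theta'))\le8\|\theta-\theta'\|^2. \tag{7}$$
Comparing $\tau=0$ with $\tau=c/\sqrt n$ at $\pi=1/2$ gives $R_B\ge R\ge c/\sqrt n$.

The next lemma is an instance of the second-moment method (Ingster and Suslina, 2003).

**Lemma 4.** *Let $\theta_\xi$ be admissible, with $\|\theta_\xi-\theta_{\xi'}\|\le\min(\delta_1,\delta_2|\xi-\xi'|)$ for all $\xi,\xi'$. Let $\bar\theta=\mathbb E\theta_\xi$. Then*
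$$\chi^2\big(\mathbb EQ(\theta_\xi)^n\,\|\,Q(\bar\theta)^n\big)\le\exp(32n^2\delta_1^2\delta_2^2)-1.$$

*Proof.* Define $F(\xi,\xi')=\int dQ(\theta_\xi)\,dQ(\theta_{\xi'})/dQ(\bar\theta)-1$, so that $F\ge-1$. This is a bilinear form in $\theta_\xi-\bar\theta$ and $\theta_{\xi'}-\bar\theta$, of norm at most $8$. For independent $\xi,\xi'$,
$$1+\chi^2=\mathbb E(1+F)^n\le\mathbb Ee^{nF}.$$
Given $\xi'$, the function $F$ has mean zero and is $8\delta_1\delta_2$-Lipschitz in $\xi$. Apply Gaussian concentration. ∎

From now on, $a$ and $b$ denote the coordinatewise signs of $A$ and $B$, and $x=ab$ is their coordinatewise product. The $x_i$ are independent with mean $r$, where $r=\rho$ in the binary design and $r=\arcsin(\rho)/\arcsin(1)$ in the Gaussian design. In either case $\rho/2\le r\le\rho$.

Write $x^S=\prod_{i\in S}x_i$ and $e_j(x)=\binom dj^{-1}\sum_{|S|=j}x^S$. Substituting $x_i=r+(x_i-r)$ gives
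$$e_j(x)=\sum_{m=0}^j\binom jm r^{j-m}e_m(x-r\mathbf 1). \tag{8}$$
The variables $e_m(x-r\mathbf 1)$ are orthogonal, with second moments at most $\binom dm^{-1}\le C_md^{-m}$.

We need bounded random functions whose cross-covariance is exactly proportional to $e_j$. The construction uses Krivine's (1979) device of inverting a nonlinearity through its power series.

**Lemma 5.** *For $1\le j\le d$ there are functions $f_j(\xi;a)$ and $g_j(\xi;b)$, with $\xi$ a finite-dimensional standard Gaussian vector, that have the following properties.*

1. *Both are bounded by one and odd in $\xi$.*
2. *Both are $\binom dj^{-1/2}$-Lipschitz as maps from $\xi$ to $L^2$ of the uniform cube.*
3. *For an absolute constant $c_*>0$,*
$$\mathbb E_\xi f_j(\xi;a)g_j(\xi;b)=c_*e_j(ab),\qquad \mathbb E_\xi f_j(\xi;a)f_j(\xi;a')\le c_*e_j(aa')+e_j(aa')^2.$$

*Proof.* Write $\operatorname{arcsinh}(t/2)=\sum_{l\text{ odd}}\alpha_lt^l$. Then $\sum_l|\alpha_l|t^l=\arcsin(t/2)$. Put $v=\arcsin(1/2)<1$.

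On the cube, $e_j(x)^l=\sum_S\omega_l(S)x^S$, where $\omega_l$ is the law of the symmetric difference of $l$ independent uniform $j$-subsets. Conditioning on all but one subset shows that $\omega_l(S)\le\binom dj^{-1}$. Set
$$\omega^\pm(S)=\sum_{l:\,\pm\alpha_l>0}|\alpha_l|\omega_l(S),\qquad G^\pm(a)=\sum_S\sqrt{\omega^\pm(S)}\,\xi_S^\pm a^S,$$
and let $f_j=\sin(G^++G^-)$ and $g_j=\sin(G^+-G^-)$.

Property 1 is clear. Property 2 follows from Parseval's identity and $\omega^++\omega^-\le\binom dj^{-1}$.

For centered jointly Gaussian $G,G'$ with common variance $v$,
$$\mathbb E\sin G\sin G'=e^{-v}\sinh\operatorname{Cov}(G,G').$$
The two covariances relevant to property 3 are $\operatorname{arcsinh}(e_j(ab)/2)$ and $\arcsin(e_j(aa')/2)$. The first gives the equality, with $c_*=e^{-v}/2$. The inequality follows from $|\sinh(\arcsin(t/2))-t/2|\le t^2$ on $[-1,1]$. That bound holds because the power series of $\sinh(\arcsin(t/2))$ has nonnegative coefficients with sum $\sinh v<1$. ∎

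In the next two subsections we choose a small constant $c_0$ and then a large constant $C_1$. The constants $c$ and $C$ in the intermediate bounds depend on neither.

### B.2 Proof of (5)

Let $\varepsilon$ be the inner minimum in (5). We may assume $\varepsilon\ge C_1/\sqrt n$. Then $D^{(k+1)/2}\ge C_1$, so for large $C_1$ we have $D=d\rho^2$ and $d\ge N+1$, where $N=k+L$.

Let $j$ range over $L+1,\dots,N+1$. By Lagrange interpolation at these $k+1$ points, there are constants $\beta_j$ such that
$$\sum_j\beta_jp(j)=p(0)\quad\text{for every polynomial }p\text{ of degree at most }k. \tag{9}$$
Put $\Delta=c_0\varepsilon$ and $s_j=\{\Delta|\beta_j|/(c_*r^j)\}^{1/2}$. Since $\varepsilon\le\rho^{N+1}$, we have $s_j^2\le Cc_0$. With independent Gaussian vectors $\xi_j$, define a prior by
$$\pi=\frac12+\sum_js_jf_j(\xi_j;a),\qquad\tau=2\Delta-\sum_j\operatorname{sgn}(\beta_j)\,s_jg_j(\xi_j;b).$$
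For small $c_0$, every draw satisfies (1) and $\theta=(\pi-1/2,\pi\tau)$ is admissible. We compare this prior with the single process $\pi=1/2$, $\tau=0$.

*Removing dependence between units.* Let $\theta^{(j)}$ be the average of $\theta$ over $\xi_{L+1},\dots,\xi_j$, with $\theta^{(L)}=\theta$. Hold the later vectors fixed. As a function of $\xi_j$, the pair $\theta^{(j-1)}$ satisfies Lemma 4 with $\delta_1=Cs_j$ and $\delta_2=Cs_jd^{-j/2}$. Moreover,
$$n\delta_1\delta_2\le Cc_0\,n\varepsilon D^{-j/2}\le Cc_0.$$
By convexity of total variation, $\mathbb EQ(\theta^{(j-1)})^n$ and $\mathbb EQ(\theta^{(j)})^n$ are within $Cc_0$. Summing over $j$, the sample law under the prior is within $Cc_0$ of $Q(\bar\theta)^n$, where $\bar\theta=\mathbb E\theta$.

*Removing the trace within a unit.* By Lemma 5, $\bar\theta=(0,\bar\gamma)$ with
$$\bar\gamma=\Delta\Big\{1-\sum_j\beta_jr^{-j}e_j(x)\Big\}=-\Delta\sum_{m=k+1}^{N+1}\Big\{\sum_j\beta_j\binom jm\Big\}r^{-m}e_m(x-r\mathbf 1).$$
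The second equality uses (8), together with (9) for $p(j)=\binom jm$, $0\le m\le k$. Hence
$$\|\bar\theta\|^2\le C\Delta^2D^{-(k+1)}\le Cc_0^2/n.$$
By (7) and Pinsker's inequality, $Q(\bar\theta)^n$ is within $Cc_0$ of $Q(0,0)^n$. Choose $c_0$ so that the total distance is at most $1/4$.

*Separating the estimands.* Under the prior, $\bar\tau$ has mean $2\Delta$. Lemma 5 and the Gaussian variance bound give
$$\mathbb V(\bar\tau)\le C\sum_js_j^2d^{-j}\le C\Delta D^{-(L+1)}\le\frac{C\Delta}{n^2\varepsilon^2}.$$
By Chebyshev's inequality,
$$\mathbb P(\bar\tau<\Delta)\le\frac C{c_0n^2\varepsilon^3}\le\frac C{c_0C_1^3}.$$
This is at most $1/8$ for large $C_1$. The testing reduction proves (5).

### B.3 Proof of (6)

Put $j=L+1$ and $\varepsilon=\min(\rho^j,d^{j/2}/n)$. Again assume $\varepsilon\ge C_1/\sqrt n$. Then $(d\rho^2)^{j/2}\ge n\varepsilon^2\ge C_1^2$, so for large $C_1$ we have $d\rho^2\ge1$ and $d\ge j$. Define
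$$\pi=\tfrac12+c_0f_j(\xi;a),\qquad u_\xi(B)=c_0\,\mathbb E\{f_j(\xi;a)\mid B,\xi\},\qquad\gamma_\xi(B)=\beta g_j(\xi;b),$$
where $\beta=c_0\varepsilon/\rho^j\le c_0$. The two priors, indexed by $\sigma=\pm1$, take
$$\tau=\frac{\sigma\gamma_\xi}{1/2+u_\xi}.$$
For small $c_0$ these processes satisfy (1). The law of $(B,Z,Y)$ is $Q(u_\xi,\sigma\gamma_\xi)$, now with $B$ as the covariate.

*Separating the estimands.* Let $A'$ be a conditionally independent copy of $A$ given $B$, with sign vector $a'$. The coordinates of $aa'$ are independent, with a common mean $r'\in[0,\rho^2]$. Lemma 5, expansion (8) with $r'$ in place of $r$, and $1/d\le\rho^2$ give
$$\mathbb E\|u_\xi\|_2^2\le Cc_0^2\Big\{(r')^j+\sum_{m=0}^j(r')^{2(j-m)}d^{-m}\Big\}\le Cc_0^2\rho^{2j}. \tag{10}$$

Let $\Psi(\xi)=\int\gamma_\xi/(1/2+u_\xi)\,dP_B$, so that $\bar\tau=\sigma\Psi$. Use the identity $1/(1/2+u)=2-4u+8u^2/(1+2u)$. Lemma 5 and (10) show that, for small $c_0$,
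$$\mathbb E\Psi\le-4c_*c_0\beta r^j+C\beta c_0^2\rho^{2j}\le-c\,c_0^2\varepsilon.$$
The function $\Psi$ is $Cd^{-j/2}$-Lipschitz, so
$$\mathbb V(\Psi)\le Cd^{-j}\le C(n\varepsilon)^{-2}\le C\varepsilon^2/C_1^4.$$
For large $C_1$, it follows that $\Psi\le-c\,c_0^2\varepsilon/2$ with probability at least $7/8$.

*Comparing the sample laws.* Because $Q$ is affine,
$$Q(u_\xi,\sigma\gamma_\xi)=\tfrac12Q(2u_\xi,0)+\tfrac12Q(0,2\sigma\gamma_\xi).$$
The data can therefore be simulated by fair coin tosses from two samples,
$$T_1\sim Q(2u_\xi,0)^n,\qquad T_2\sim Q(0,2\sigma\gamma_\xi)^n,$$
which are independent given $\xi$. Neither marginal law depends on $\sigma$, because $\gamma_\xi$ is odd in $\xi$. By Pinsker's inequality, it suffices to make $I(T_1;T_2)$ small for each $\sigma$. Both joint laws are then close to the same product law.

By (7) and Lemma 5, the divergence between the laws of $T_2$ at $\xi$ and at $\xi'$ is at most $Cn\beta^2d^{-j}|\xi-\xi'|^2$. Couple the posterior of $\xi$ given $T_1$ with its prior, using Talagrand's inequality. Joint convexity of KL, followed by averaging over $T_1$, gives
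$$I(T_1;T_2)\le Cn\beta^2d^{-j}\,I(T_1;\xi).$$
By (7) and (10),
$$I(T_1;\xi)\le\mathbb E\,\mathrm{KL}\big(Q(2u_\xi,0)^n\,\|\,Q(0,0)^n\big)\le Cnc_0^2\rho^{2j}.$$
Thus $I(T_1;T_2)\le Cc_0^4n^2\varepsilon^2d^{-j}\le Cc_0^4$. For small $c_0$, the testing reduction proves (6).

### B.4 Matching the bounds

Let $\varepsilon^*=\min_{k,L}\varepsilon(k,L)$, which lies in $[n^{-1/2},1]$. For $t$ in this interval, let $k_t$ and $L_t$ be the largest integers in $[0,4M]$ satisfying
$$D^{k_t/2}/\sqrt n\le t,\qquad D^{L_t/2}/n\le t.$$
If either equals $4M$, then $D^{2M}\le n\le d^M$. In that event $\rho\le d^{-1/4}$, so $\rho^{k_t+L_t+1}\le d^{-M}\le t$. There are now two cases.

* If $\rho^{k_t+L_t+1}\le t$, then $\varepsilon^*\le t$, and Theorem 1 gives $R\le C_Mt$.
* Otherwise $k_t,L_t<4M$, so they are maximal among all integers satisfying the displayed inequalities. Hence $\varepsilon^*>t$, and (5) gives $R\ge c_Mt$.

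Taking $t=\varepsilon^*$ proves the upper bound. If $\varepsilon^*>n^{-1/2}$, letting $t$ increase to $\varepsilon^*$ proves the lower bound. If $\varepsilon^*=n^{-1/2}$, the lower bound is already contained in (5).

For $R_B$, let $L_t$ be the largest integer with $d^{L_t/2}/n\le t$, so that $L_t\le2M$. If $\rho^{L_t+1}\le t$, then $\min_L\varepsilon_B(L)\le t$ and Theorem 1 gives $R_B\le C_Mt$. Otherwise $\min_L\varepsilon_B(L)>t$ and (6) gives $R_B\ge c_Mt$. Choosing $t$ as before, with $\min_L\varepsilon_B(L)$ in place of $\varepsilon^*$, completes the proof. ∎
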